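# Exact Grammar-Constrained Decoding Without Separators, in Subcubic Time When Long-Range Mistakes Are Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammar-constrained decoding (GCD) masks the tokens after which a language model could no longer finish a grammatical output. Bhat, Dandu, Park, and D'Antoni proved the GreatGramma checker sound and complete under five assumptions, chiefly a universal separator. We give a checker that is sound and complete for every vocabulary, one-lookahead lexer, and pushdown parser, after polynomial preprocessing. For a fixed instance with a deterministic parser, it takes worst-case constant time per token. It extends to longest-match lexing at a cost exponential in the size of the lexer, and we show that this variant is EXPTIME-complete.

For any fixed vocabulary and context-free grammar, we also sample $n$ tokens from the exact GCD distribution with $(1+\eta)n$ model calls, for any fixed $\eta>0$, and expected further time $\tilde O(n^{\omega}(1+\kappa)^{3-\omega})$. Here $\omega$ is a matrix multiplication exponent, and $\kappa\le n$ counts the model's illegal proposals, discounting those that a short context refutes. The time is truly subcubic when $\kappa\le n^{1-\Omega(1)}$ and remains cubic when $\kappa=\Theta(n)$. Our proofs are not machine-checked.

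## 1 Introduction

A program, query, or data record written by a language model is useful only if it parses. GCD enforces this during generation. Before each token is sampled, a *checker* computes which tokens still lead to some valid output, and the others are masked. A checker that allows too much leads the model into dead ends. One that allows too little excludes valid outputs.

Bhat et al. [3] proved in Lean that the GreatGramma checker of Park et al. [20] makes neither error. Their theorem assumes that every character is a token, that no lexeme is empty, that the lexer is pruned, that the parser is pruned, and that there is a *universal separator*: a whitespace character that ends every other lexeme and is ignored by the parser. Two obstacles stand in the way of a theorem for all grammars.

**Distant dead ends.** Without a separator, the parser may demand a terminal sequence that the lexer cannot emit. The conflict can lie arbitrarily far ahead, so no fixed lookahead finds it. The recent checkers PSC [16] and GRID [2] also exclude such conflicts by assumption.

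**The cost of nondeterminism.** The theorem of [3] permits nondeterministic parsers, but its checker lists their configurations, of which there may be exponentially many. Earley parsing [10] reduces the cost of $n$ tokens to $O(n^3)$. The best published bound we know for online context-free recognition is $n^3/2^{\Omega(\sqrt{\log n})}$, by Dudek and Gawrychowski [9]. Valiant's $O(n^\omega)$ parser [24] needs the text in advance, whereas in GCD each token depends on the previous mask.

We remove the first obstacle by summarizing all completions instead of a bounded part of them. For the second, we let the model run ahead and audit its output at every length scale. Short windows are audited often. Long windows are audited rarely, in blocks large enough for fast matrix multiplication. The final output is exactly that of ordinary GCD.

**Contributions.**

- **End-to-end correctness without the five assumptions** (Theorem 1). Preprocessing is polynomial, and deterministic parsers take worst-case constant time per token. The per-token bounds of PSC and GRID grow with the stack depth in the worst case.
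- **Exact decoding by fast matrix multiplication** (Theorem 2). For every fixed grammar, decoding takes $\tilde O(n^\omega)$ time if the model's mistakes can be seen from the last $\sqrt n$ tokens, even if it makes one at every step. The time stays truly subcubic as long as mistakes of nearly full range are polynomially rare.
- **Two limits** (Section 7). Longest-match lexing makes exact masking EXPTIME-complete. Improving the exponent $\omega$ in Theorem 2 would improve on Valiant's parser.

Section 2 states the results, Sections 3–5 give the constructions, and Section 6 proves them correct. Sections 8–10 discuss earlier work and scope.

## 2 GCD and the Main Theorems

### 2.1 Models, Masks, and Mistakes

Let $V$ be a finite vocabulary. Each token spells a nonempty string over a finite alphabet $\Sigma$, and $\mathrm{detok}:V^*\to\Sigma^*$ concatenates spellings. A lexer and a parser define a language $\mathcal L_G\subseteq\Sigma^*$ (Section 3). The lexer follows either the *one-lookahead* rule of [3] or the *longest-match* rule, whose lookahead is unbounded.

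As in [3], a prefix $w\in V^*$ is *viable* if $\mathrm{detok}(wu)\in\mathcal L_G$ for some $u\in V^*$. A sound and complete checker computes
$$
\mathsf{mask}(w)=\{v\in V: wv\text{ is viable}\}\ \cup\ \{\mathsf{eos}:\mathrm{detok}(w)\in\mathcal L_G\}.
$$

We work on a word RAM. Fix any $\omega\in(2,3)$ such that $d\times d$ Boolean matrices can be multiplied in time $O(d^\omega)$. One may take $\omega=2.372$ [25], and a recent preprint [19] allows every $\omega>9/4$.

**Theorem 1 (End-to-end correctness).** *For every vocabulary, lexer specification, and parser, under either lexing rule, there is an incremental checker that computes $\mathsf{mask}(w)$ after every prefix $w$. Its preprocessing time is polynomial under the one-lookahead rule. Under the longest-match rule it is $2^{O(r)}$ times a polynomial, where $r$ is the number of lexer states. Moreover:*

*(a) If the parser is deterministic, appending a token and computing the next mask takes $O(1)$ time in the worst case.*

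*(b) For every parser, appending $b$ tokens to reach length $n$, and computing the masks after all of them, takes $O(n^2b^{\omega-2})$ time.*

*The constants in (a) and (b) depend on the instance and obey the same bound as the preprocessing time.*

Now consider a language model with positive probabilities $\Pr(v\mid w)$ for $v\in V\cup\{\mathsf{eos}\}$. GCD samples from this distribution conditioned on $\mathsf{mask}(w)$, and stops after $\mathsf{eos}$ or after $n$ symbols. Let $\mu_n$ be the law of its output, and let $\nu_n$ be the law without masking.

We use the following equivalent description. Independently for each $w$, draw a *ranking* of $V\cup\{\mathsf{eos}\}$ by sampling without replacement from $\Pr(\cdot\mid w)$. The first symbol of the ranking in a given nonempty set has the model's law conditioned on that set. Hence the sequence $o$ defined by
$$
o_t=\text{the first symbol of the ranking at }o_{<t}\text{ that lies in }\mathsf{mask}(o_{<t})
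$$
has law $\mu_n$. The symbols ranked before $o_t$ are the model's *mistakes* at position $t$.

A token sequence $z$ *refutes* $v\in V$ if there are no $x\in\Sigma^*$ and $u\in V^*$ with $x\,\mathrm{detok}(zvu)\in\mathcal L_G$. It refutes $\mathsf{eos}$ if there is no $x$ with $x\,\mathrm{detok}(z)\in\mathcal L_G$. The *span* of a symbol $v\notin\mathsf{mask}(w)$ is the least $d\ge1$ such that $d\ge|w|$ or the last $d$ tokens of $w$ refute $v$. Let $d_t$ be the largest span of a mistake at position $t$, or $0$ if there is none, and put
$$
K=\sum_t (d_t/n)^2,\qquad \kappa=\mathbb E\,K.
$$

**Theorem 2 (Exact decoding by matrix multiplication).** *Fix $\eta\in(0,1]$ and any vocabulary, lexer, and parser for which the empty prefix is viable. There is a decoder that, given $n\ge2$ and a language model, outputs a sample of $\mu_n$. It always makes at most $(1+\eta)n$ model calls. Its time outside the model is always $O(n^3)$, and in expectation it is*
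$$
O\!\left(n^{\omega}\big((1+\kappa)\log n\big)^{3-\omega}\right).
$$
*The decoder need not know $\kappa$. Furthermore, $\kappa\le\mathrm{KL}(\mu_n\,\|\,\nu_n)$.*

If all mistakes have span at most $\sqrt n$, then $\kappa\le1$ and the time is $\tilde O(n^\omega)$. More generally, let $0<\delta\le1/2$, and suppose that at most $n^{1-2\delta}$ positions have $d_t>n^{1-\delta}$ in expectation. Then $\kappa\le2n^{1-2\delta}$, and the time is $\tilde O(n^{3-2\delta(3-\omega)})$.

### 2.2 The Construction at a High Level

Take the terminals `(`, `)`, `+`, `-`, and $\mathsf n$ = `[0-9]+`, with no whitespace, and the grammar
$$
S\to A\,\mathsf n\mid C\,\mathsf n\,\mathsf n,\qquad A\to(\,A\,)\mid +,\qquad C\to(\,C\,)\mid -.
$$
With single-character tokens and a pruned parser, every assumption of [3] holds except the separator. Adjacent numbers merge, so the lexer never emits $\mathsf n\,\mathsf n$, and the token `-` is never viable. Yet after $k$ opening parentheses, the lexer and parser can both process `-` and $k$ more terminals. GreatGramma therefore allows this token. For large $k$, so does any test that asks only whether a bounded number of further terminals can be processed.

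Our checker describes all possible futures by one finite automaton, whose states are token suffixes. It stores the states from which acceptance is still possible, once per stack cell for a deterministic parser and once per text position in general. The mask is read off this set.

The decoder runs copies of the checker on windows of length $W=1,2,4,\dots$. It audits length $W$ at intervals proportional to $W^2$. A mistake of span $d$ thus wastes a number of steps proportional to $d^2$, which explains the weights in $K$.

## 3 Formal Models

### 3.1 Parsers

A parser $P$ is a pushdown automaton with moves $(p,X)\xrightarrow{a}(p',\gamma)$. The label $a$ is a terminal, $\mathsf{eos}$, or $\epsilon$, and the top symbol $X$ is replaced by a string $\gamma$ of length at most two. The parser starts in $(p_0,X_0)$ and accepts by empty stack. It is *deterministic* if each pair $(p,X)$ has at most one move per label, and no other move if it has an $\epsilon$-move.

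The parsers of [3] have no $\epsilon$-moves, pop whole strings, and accept by final state. They convert to our form in polynomial time. Add a bottom marker, keep the terminal just read in the state, pop along a trie of the strings to be matched, and push the replacement one symbol at a time. On $\mathsf{eos}$ in an accepting state, erase the stack. This preserves determinism, since in a deterministic parser the strings for a given state and terminal are prefix-free.

### 3.2 Vocabularies and Futures

Let $\|V\|$ be the total length of the spellings and $\ell$ their maximum length. Let $R=\Sigma$ if every character is a token, and let $R$ be the set of spellings otherwise. In both cases $R^*=\mathrm{detok}(V^*)$.

The *future automaton* $F$ has a state for each suffix of a spelling, including $\epsilon$, a state $f_{\mathsf{eos}}$, and one accepting state $f_{\mathrm{end}}$. Its transitions are:

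- $as\xrightarrow{a}s$ for each nonempty suffix $as$;
- $\epsilon\xrightarrow{a}s$ for each $as\in R$;
- $\epsilon\xrightarrow{\mathsf{eos}}f_{\mathrm{end}}$ and $f_{\mathsf{eos}}\xrightarrow{\mathsf{eos}}f_{\mathrm{end}}$.

Write $L(f)$ for the language accepted from $f$, and $f_v$ for the spelling of $v\in V$. Then $L(s)=s\,R^*\,\mathsf{eos}$ for each suffix $s$. So for every $v\in V\cup\{\mathsf{eos}\}$,
$$
v\in\mathsf{mask}(w)\iff \mathrm{detok}(w)\,y\in\mathcal L_G\,\mathsf{eos}\ \text{ for some }y\in L(f_v).\tag{1}
$$
The automaton has $m\le\|V\|+3$ states. Let $e\le m^2$ count the pairs $(f,f')$ with $f'$ reachable from $f$. If every character is a token, then $e=O(\ell\|V\|)$.

### 3.3 Lexer Specifications

A lexer specification is a partial deterministic automaton with $r$ states, start state $q_0$, and transition function $\delta$. Each accepting state $q$ carries a terminal $\tau(q)$. A *lexing* of a nonempty text is a factorization $u_1\cdots u_k$ into nonempty accepted strings that satisfies, for each $i<k$, the condition of the chosen rule:

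- *One-lookahead:* $u_i$ followed by the first character of $u_{i+1}$ is not a prefix of an accepted string.
- *Longest-match:* $u_iy$ is not accepted for any nonempty prefix $y$ of $u_{i+1}\cdots u_k$.

In both cases $u_i$ is the longest accepted prefix of the remaining text, so there is at most one lexing. Let $\mathsf{Lex}(x)$ be its terminal sequence. Following the transducer of [3], $\mathsf{Lex}(\epsilon)$ is $\tau(q_0)$ if $q_0$ is accepting, and empty otherwise. Finally,
$$
\mathcal L_G=\{x:\mathsf{Lex}(x)\text{ is defined and }P\text{ accepts }\mathsf{Lex}(x)\,\mathsf{eos}\}.
$$

## 4 Exact Lexing

### 4.1 The Lexing Transducer and Its Correctness

First delete every transition into a state that cannot reach acceptance. This does not change $\mathsf{Lex}$.

The transducer guesses where lexemes end and checks each guess afterwards, as in [18]. Its states are $\mathsf{new}$, $\mathsf{end}$, and pairs $(q,O)$, where $O$ is a set of nonaccepting states and $q\notin O$. We call the members of $O$ *obligations*. Write $\delta(O,a)$ for the set of defined successors. The transitions are:

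1. *Start:* on $a$, go from $\mathsf{new}$ to $(\delta(q_0,a),\emptyset)$.
2. *Extend:* on $a$, go from $(q,O)$ to $(\delta(q,a),\delta(O,a))$.
3. *Commit:* if $q$ is accepting, on $a$ emit $\tau(q)$ and go from $(q,O)$ to $(\delta(q_0,a),\delta(O\cup\{q\},a))$.
4. *Stop:* on $\mathsf{eos}$, go to $\mathsf{end}$. From $\mathsf{new}$, emit $\mathsf{Lex}(\epsilon)\,\mathsf{eos}$. From $(q,O)$, require $q$ to be accepting and emit $\tau(q)\,\mathsf{eos}$.

A transition exists only if its target is a state. Under the one-lookahead rule, we allow Commit only when $\delta(q,a)$ is undefined. Then $O$ is always empty, and the transducer is deterministic with at most $r+2$ states.

**Lemma 3 (Lexing equivalence).** *The transducer reaches $\mathsf{end}$ on $x\,\mathsf{eos}$ exactly when $\mathsf{Lex}(x)$ is defined, and its output is then $\mathsf{Lex}(x)\,\mathsf{eos}$. It has at most $r$ runs on any $x\in\Sigma^*$.*

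*Proof.* The empty text is immediate. For the one-lookahead rule, $\delta(q,a)$ is defined exactly when the current lexeme followed by $a$ is a prefix of an accepted string. Both claims follow.

For the longest-match rule, a run chooses a factorization. The set $O$ consists of the states reached by reading from the start of each committed lexeme up to the current position. Excluding accepting states from $O$ is therefore exactly the longest-match condition. The requirement $q\notin O$ loses no run to $\mathsf{end}$. Indeed, an obligation equal to $q$ would follow the current lexeme and be accepting when that lexeme ends.

Now take two distinct runs on $x$. Where they first differ, one extends and the other commits. The state $q$ of the first is then an obligation of the second, and remains one as long as the first extends. Obligations are nonaccepting, so the first run cannot commit within $x$. At the end of $x$ its state is an obligation of the second run, and hence differs from the second run's own state $q$. Distinct runs thus end with distinct first components. ∎

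### 4.2 Composition with the Parser

Define a pushdown automaton $H$ that reads characters. Its states are triples $(\lambda,p,z)$ of a transducer state, a parser state, and a buffer of at most two emitted symbols. A state is *waiting* if $z=\epsilon$ and $\lambda\ne\mathsf{end}$.

In a waiting state, $H$ reads one symbol, takes a transducer transition, and buffers its output, leaving the stack unchanged. In any other state, $H$ reads nothing. It either makes an $\epsilon$-move of $P$, or removes the first buffered symbol and makes a move of $P$ on it. It starts in $((\mathsf{new},p_0,\epsilon),X_0)$ and accepts with an empty stack in a *final* state $(\mathsf{end},p,\epsilon)$.

An accepting run of $H$ projects to accepting runs of the two machines. Conversely, two such runs can be interleaved: perform each $\epsilon$-move of $P$ when the next symbol that $P$ reads heads the buffer, or at the end if there is none. By Lemma 3, $H$ accepts $\mathcal L_G\,\mathsf{eos}$. Its size is polynomial, times $2^r$ under the longest-match rule. If $P$ is deterministic, each nonwaiting configuration has at most one move.

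## 5 The Algorithm

### 5.1 Annotated Stacks for Deterministic Parsers

We precompute three tables for each stack symbol $X$.

- $\mathsf{Pop}_X$ relates $(h,f)$ to $(h',f')$ if $H$ can go from $(h,X)$ to $(h',\epsilon)$ while reading a word that labels a path from $f$ to $f'$.
- $\mathsf{Ret}(h,X)=h'$ if the $\epsilon$-moves from $(h,X)$ lead to $(h',\epsilon)$.
- $\mathsf{Rest}(h,X)=(h',\gamma)$ if they lead to $(h',\gamma)$ with $h'$ waiting and $\gamma\ne\epsilon$.

Stacks are immutable linked lists with shared tails. When a cell is created, it receives a set $\mathsf{Live}$ and a table $\mathsf{Drop}$ of states and pointers, both computed from the cell below:
$$
\mathsf{Live}(\epsilon)=\{(h,f_{\mathrm{end}}):h\text{ final}\},\qquad
\mathsf{Live}(X\sigma)=\mathsf{Pop}_X^{-1}\big(\mathsf{Live}(\sigma)\big),
$$
$$
\mathsf{Drop}_{X\sigma}(h)=
\begin{cases}
\mathsf{Drop}_\sigma(\mathsf{Ret}(h,X))&\text{if }\mathsf{Ret}(h,X)\text{ is defined},\\
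(h,X\sigma)&\text{otherwise.}
\end{cases}
$$
The table $\mathsf{Drop}_\epsilon$ is undefined everywhere. To *settle* $(h,\sigma)$, look up $(h',X\sigma')=\mathsf{Drop}_\sigma(h)$ and $(h'',\gamma)=\mathsf{Rest}(h',X)$, and build $(h'',\gamma\sigma')$. Discard the configuration if either lookup fails.

The checker holds a list of configurations, initially the start configuration. On each character it applies all reading moves and settles the results. It allows $v$ if $(h,f_v)\in\mathsf{Live}(\sigma)$ for some listed $(h,\sigma)$.

### 5.2 Continuation Tables for All Parsers

Convert $H$ in polynomial time to a grammar in Chomsky normal form for $\mathcal L_G\,\mathsf{eos}$, with start symbol $S$ [13]. For each nonterminal $C$, let $\mathsf{Path}(C)$ contain $(f,f')$ if $C$ derives a word labeling a path from $f$ to $f'$. These sets are computed in polynomial time by the usual fixed-point iteration over the rules.

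For a text $x_1\cdots x_N$ and $0\le i<j\le N$, the checker stores
$$
\mathsf{In}(i,j)=\{A:A\Rightarrow^*x_{i+1}\cdots x_j\}.
$$
For $0\le j\le N$, it also stores
$$
\mathsf{Out}(j)=\{(A,f):S\Rightarrow^*x_1\cdots x_j\,A\,y\text{ for some }y\in L(f)\}.
$$
Each state $f_v$ has exactly one outgoing transition $f_v\xrightarrow{a}f'$. The checker allows $v$ at position $j$ if $(A,f')\in\mathsf{Out}(j)$ for some rule $A\to a$.

Lemma 6 shows how to extend the tables by a block. Entries at position $j$ depend only on $x_1\cdots x_j$, so a suffix can be removed by discarding its entries.

### 5.3 Window Filters

The nonempty suffixes of words in $\mathcal L_G\,\mathsf{eos}$ form a context-free language. If we run Section 5.2 with a grammar for that language and feed it $z$, it allows exactly the symbols that $z$ does not refute.

Let $J=\lceil\log_2n\rceil$, and let $W_j=2^j$ for each *level* $j=0,\dots,J$. For $|w|<n$, the level-$j$ *window* is $w$ with its first
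$$
\max\{0,\ (\lfloor |w|/W_j\rfloor-1)W_j\}
$$
tokens removed. If nothing is removed, put $\Phi_j(w)=\mathsf{mask}(w)$. Otherwise, let $\Phi_j(w)$ be the set of symbols that the window does not refute.

To evaluate $\Phi_j$, keep one checker for each multiple $s$ of $W_j$, holding tokens $s+1,\dots,s+2W_j$ as far as they exist. It uses the original grammar if $s=0$ and the suffix grammar otherwise.

### 5.4 The Assembled Decoder

The decoder keeps a tentative output $u$, which is *finished* if it ends in $\mathsf{eos}$ or has length $n$. Rankings are drawn when first needed, at the cost of one model call, and are stored in a trie of prefixes.

$\mathsf{Audit}(j)$ finds the first $t$ with $u_t\notin\Phi_j(u_{<t})$. If there is one, it replaces $u_t$ by the first symbol of the ranking at $u_{<t}$ that lies in $\Phi_j(u_{<t})$, and deletes all later symbols. The level-$j$ checkers are updated only during $\mathsf{Audit}(j)$.

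Let $\Lambda$ be the largest power of two not exceeding $\max\{1,\eta n/(2\log_2n)\}$. The decoder starts with $u=\epsilon$ and runs in phases with $B=\Lambda,\Lambda/2,\Lambda/4,\dots$. Within a phase, put $b_j=\lceil B\,4^{j-J}\rceil$. Step $s=1,2,\dots$ of the phase does the following.

1. If $u$ is unfinished, append the first symbol of the ranking at $u$.
2. For $j=0,\dots,J$ in this order, run $\mathsf{Audit}(j)$ if $b_j$ divides $s$.
3. If $\mathsf{Audit}(J)$ has just run and $u$ is finished, return $u$.
4. Let the *waste* be $s$ minus the net growth of $|u|$ in this phase. If it is at least $\Lambda$, close the phase.

To close a phase, run $\mathsf{Audit}(0),\dots,\mathsf{Audit}(J)$. Return $u$ if it is finished, and otherwise start the next phase.

## 6 Correctness

We prove the two checkers correct and then analyze the decoder.

### 6.1 The Stack Annotations Are Correct

**Lemma 4 (Stack facts).** *Let $P$ be deterministic. The tables of Section 5.1 can be computed in time polynomial in $|H|$ and $m$, and:*

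1. *$(h,f)\in\mathsf{Live}(\sigma)$ exactly when $H$ accepts some word of $L(f)$ from $(h,\sigma)$.*
2. *Settling returns the waiting configuration with nonempty stack reached by $\epsilon$-moves, and fails if there is none. It creates a number of cells polynomial in $|H|$.*

*Proof.* Extend $\mathsf{Pop}$ to stack strings by composition. Splitting a run at its first move shows that $\mathsf{Pop}$ is the least family closed under the following rule. Suppose $(h,X)\xrightarrow{a}(h_1,\gamma)$ and $f\xrightarrow{a}f_1$, where $f_1=f$ if $a=\epsilon$. Then $\mathsf{Pop}_X$ relates $(h,f)$ to everything to which $\mathsf{Pop}_\gamma$ relates $(h_1,f_1)$. There are polynomially many entries, so iteration takes polynomial time. The same iteration restricted to $\epsilon$-moves gives $\mathsf{Ret}$.

To compute $\mathsf{Rest}$ at a pair where $\mathsf{Ret}$ is undefined, follow its unique $\epsilon$-move, if any:

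- If it leads to $(h',Y)$, continue from $(h',Y)$.
- If it leads to $(h',YZ)$ and $\mathsf{Ret}(h',Y)=h''$, continue from $(h'',Z)$.
- If it leads to $(h',YZ)$ and $\mathsf{Ret}(h',Y)$ is undefined, then $Z$ is never exposed. Record $Z$ and continue from $(h',Y)$.

The table $\mathsf{Ret}$ is undefined at every pair visited, so these cases are exhaustive. If a pair repeats, the run is infinite. Otherwise the walk stops at a blocked pair or a waiting pair. In the latter case, $\gamma$ is the last top symbol followed by the recorded symbols, most recent first. Thus $|\gamma|$ is at most the number of pairs.

Claim 1 follows by induction on $\sigma$, cutting an accepting run from $(h,X\sigma)$ at the first moment its stack has height $|\sigma|$. A second induction shows that $\mathsf{Drop}$ skips exactly the cells that the $\epsilon$-moves remove completely. The rest of that run is described by $\mathsf{Rest}$, which gives claim 2. ∎

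*Proof of Theorem 1(a).* By Lemma 4(2), the list after a text $x$ consists of the waiting configurations with nonempty stack reachable on $x$. Each comes from a different transducer run, so there are at most $r$ by Lemma 3. Every accepting run on $xy$ with $y\ne\epsilon$ passes through one of them. Lemma 4(1) and (1) now show that the mask is exact.

A token causes at most $2r\ell$ settlings. Each creates polynomially many cells, and each cell is annotated in polynomial time. None of these bounds depends on the prefix. ∎

### 6.2 The Continuation Tables Are Correct

In a derivation of $x_1\cdots x_j\,a\,y$, the symbol $a$ comes from a rule $A\to a$. By (1), the test of Section 5.2 is therefore exact. It remains to compute the tables.

**Lemma 5 (Continuation recurrence).** *The sets $\mathsf{Out}(j)$ are the least sets satisfying these conditions:*

1. *$(S,f_{\mathrm{end}})\in\mathsf{Out}(0)$.*
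2. *If $D\to CA$, $i<j$, $C\in\mathsf{In}(i,j)$, and $(D,f)\in\mathsf{Out}(i)$, then $(A,f)\in\mathsf{Out}(j)$.*
3. *If $D\to AC$, $(f,f')\in\mathsf{Path}(C)$, and $(D,f')\in\mathsf{Out}(j)$, then $(A,f)\in\mathsf{Out}(j)$.*

*Proof.* Condition 1 holds because $\epsilon\in L(f_{\mathrm{end}})$. The others hold by expanding $D$ and then $C$.

Conversely, take a derivation tree with frontier $x_1\cdots x_j\,A\,y$, where $y\in L(f)$, and induct on the depth of $A$. If $A$ is the root, then $j=0$ and $y=\epsilon$, so $f=f_{\mathrm{end}}$. If $A$ is a right child, its sibling derives a nonempty suffix of $x_1\cdots x_j$, and condition 2 applies. If $A$ is a left child, its sibling derives a prefix $y_1$ of $y$. Then condition 3 applies, with $f'$ the state after $y_1$ on an accepting path for $y$. ∎

For sets of nonterminals, put $U\cdot U'=\{A:A\to CD,\ C\in U,\ D\in U'\}$. Extend this product to matrices, with union as addition. One such product costs one Boolean matrix product per rule. We use the following result.

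**Valiant's theorem [24].** *Let $Z$ be a strictly upper triangular $d\times d$ matrix of sets of nonterminals. Its closure, the least $Z^+\supseteq Z$ with $Z^+\cdot Z^+\subseteq Z^+$, can be computed in time $O(d^\omega)$, with a constant polynomial in the grammar size.*

**Lemma 6 (Block extension).** *Appending $b$ characters to reach length $N$ takes time $O\big(N(N+m)b^{\omega-2}+be\big)$, with a constant polynomial in the grammar size.*

*Proof.* Let $I$ be the set of $b$ new positions. Split the old positions $0,\dots,N-b$ into consecutive intervals $I_1<\dots<I_k$ of size at most $b$, with $k\le N/b$.

Compute $\mathsf{In}[I,I]$ by Valiant's theorem. Then, for $s=k,\dots,1$, form
$$
Z_s=\bigcup_{s'>s}\mathsf{In}[I_s,I_{s'}]\cdot\mathsf{In}[I_{s'},I].
$$
For $s=k$, add the entry at $(N-b,N-b+1)$ given by the first new character. Take the closure of
$$
\begin{pmatrix}\mathsf{In}[I_s,I_s]&Z_s\\ \emptyset&\mathsf{In}[I,I]\end{pmatrix}.
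$$
Every nonterminal in the closure is justified by a derivation. Conversely, the closure contains $\mathsf{In}(i,j)$ for $i\in I_s$ and $j\in I$, by induction on $j-i$. The only entry of length one was inserted. In a longer derivation, consider the split point of the first rule. If it lies in a later old interval, $Z_s$ covers it. If it lies in $I_s$ or $I$, one part belongs to a diagonal block and the other is covered by induction. So the upper right block of the closure is $\mathsf{In}[I_s,I]$. The total cost is $O(k^2b^\omega)=O(N^2b^{\omega-2})$.

For $\mathsf{Out}$, fix a rule $D\to CA$. Condition 2 of Lemma 5 is the Boolean product of the matrices $[C\in\mathsf{In}(i,j)]_{j,i}$ and $[(D,f)\in\mathsf{Out}(i)]_{i,f}$. The contributions of all old positions to $I$ therefore cost $O(k\lceil m/b\rceil b^\omega)=O(N(m+b)b^{\omega-2})$.

Within $I$, proceed recursively: finish the left half, add its contributions to the right half, and finish the right half. An interval of size $d$ costs $O((m+d)d^{\omega-1})$. Since $\omega>2$, these costs sum to $O(b(m+b)b^{\omega-2})$. When the recursion reaches a single position, all contributions from earlier positions are present. Closing under condition 3 is then a graph search with $O(e)$ edges per rule. ∎

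*Proof of Theorem 1(b).* Apply Lemma 6 with at most $\ell b$ new characters and $N\le\ell n$. All preprocessing is polynomial in $|H|$ and $m$. ∎

The lemma also separates the two sources of cost. If every character is a token, one character and the whole next mask cost $O(N^2+(N+\ell)\|V\|)$ for a fixed grammar. The vocabulary size does not multiply $N^2$.

### 6.3 From the Filters to the Decoder

**Lemma 7 (Filter facts).** *For prefixes of length less than $n$:*

1. *$\Phi_0(w)\supseteq\dots\supseteq\Phi_J(w)=\mathsf{mask}(w)$.*
2. *If $v\notin\mathsf{mask}(w)$ has span at most $W_j$, then $v\notin\Phi_j(w)$.*
3. *If $v\in V\cap\Phi_j(w)$, then $\Phi_j(wv)\ne\emptyset$.*

*Proof.* A level-$j$ window is all of $w$ when $|w|<2W_j$. Otherwise its length lies in $[W_j,2W_j)$. No suffix of $w$ refutes a member of $\mathsf{mask}(w)$, and a longer suffix refutes whatever a shorter one does. This gives claims 1 and 2.

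For claim 3, let $u'\in V^*$ be a continuation witnessing $v\in\Phi_j(w)$. The window does not start earlier for $wv$ than for $w$. So the same text witnesses that the first symbol of $u'\,\mathsf{eos}$ lies in $\Phi_j(wv)$. ∎

Claim 3 and the viability of the empty prefix show that an audit always finds a replacement when it needs one.

*Proof of Theorem 2.* Fix all rankings, and hence $o$ and $K$.

**The output is correct.** At all times, $u_t$ is the first symbol of its ranking within some set that contains $\mathsf{mask}(u_{<t})$. So if $u_{<t}=o_{<t}$, then either $u_t=o_t$, or $u_t$ is a mistake at position $t$. In the second case, call $u_t$ the *leading mistake*.

Symbols in the common prefix of $u$ and $o$ pass every filter and are never changed. $\mathsf{Audit}(J)$ replaces a leading mistake by $o_t$ and deletes the rest. Thus $u$ is a prefix of $o$ after every $\mathsf{Audit}(J)$. Every phase starts from a proper prefix of $o$, and the decoder can return only $o$.

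**Few steps are lost.** Classify a step by the value of $u$ at its start. It is *productive* if $u$ is a proper prefix of $o$, *idle* if $u=o$, and *bad* if there is a leading mistake. Each productive step creates a position that is never deleted, so there are at most $n$ of them overall.

Define the level of a mistake as the least $j$ for which $\Phi_j$ excludes it. By Lemma 7(2), a mistake of level $j$ at position $t$ has $W_j<2d_t$. It can be replaced only by an $\mathsf{Audit}(i)$ with $i\ge j$. If the replacement is again a mistake, its level exceeds $i$. So the successive leading mistakes at one position have strictly increasing levels.

A leading mistake of level $j$ enters $u$ by an append or by an audit of lower level. Either event precedes the turn of level $j$ in the same step or closing sequence. The next $\mathsf{Audit}(j)$ removes it, so it is present at the start of at most $b_j-1\le BW_j^2/n^2$ steps. The number of bad steps in a phase is therefore at most
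$$
\sum_t\ \sum_{j:\,W_j<2d_t}\frac{BW_j^2}{n^2}\ \le\ \sum_t\frac{16}{3}\cdot\frac{Bd_t^2}{n^2}\ \le\ 6BK.
$$
Since $b_J=B$, there are at most $B-1$ idle steps. A phase thus has at most $B(6K+1)$ nonproductive steps, and it has none if $B=1$.

**The number of model calls.** At most $B-1$ symbols ever follow a leading mistake, and every other position of $u$ was created by a productive step. Within a phase, this gives
$$
\text{waste}\ \le\ \#\{\text{nonproductive steps}\}\ \le\ \text{waste}+B-1.\tag{2}
$$
A phase with $B=1$ therefore never closes, and ends by returning $o$. In any phase, the waste before the last step is below $\Lambda$, so there are at most $2\Lambda$ nonproductive steps. At most $\log_2\Lambda$ phases have $B\ge2$. The decoder thus stops within
$$
n+2\Lambda\log_2\Lambda\le(1+\eta)n
$$
steps, each of which makes at most one model call.

**The running time.** By (2), a phase closes only if $B(6K+1)\ge\Lambda$. Hence every phase has
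$$
B\ \ge\ \max\Big\{1,\ \frac{\Lambda}{2(6K+1)}\Big\}.\tag{3}
$$

For each level $j$, keep a pointer to the first position changed since the last $\mathsf{Audit}(j)$ began. Earlier positions have passed $\Phi_j$, and their table entries are still valid. Count the positions of $u$ from this pointer onward. An append raises the count by one, and a replacement cannot raise it above the larger of its old value and one. So the next audit processes at most $b_j+1$ positions.

Since $B\le2^J$, we have $b_j\le W_j$. These positions therefore belong to $O(1)$ checkers, each holding at most $2W_j$ tokens. By Lemma 6, the audit costs $O(W_j^2b_j^{\omega-2})$. Discarding old entries is charged to their creation. The amortized cost of a step is of order
$$
\sum_{j=0}^J W_j^2\,b_j^{\omega-3}\ \le\ 4^JB^{\omega-3}\sum_{j=0}^J4^{(j-J)(\omega-2)}=O(n^2B^{\omega-3}),
$$
which also covers the bookkeeping. Closing a phase costs $O(n^2B^{\omega-2})$, and these costs sum to $O(n^\omega)$.

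There are $O(n)$ steps, and $\Lambda=\Theta(n/\log n)$. By (3), the total time is both $O(n^3)$ and $O\big(n^\omega((1+K)\log n)^{3-\omega}\big)$. Since $0<3-\omega<1$, Jensen's inequality gives the stated expectation.

**The divergence bound.** Let $Z(w)=\Pr(\mathsf{mask}(w)\mid w)$. Given $o_{<t}$, there is a mistake at position $t$ with probability $1-Z(o_{<t})$. As $d_t\le n$,
$$
\kappa\le\mathbb E\sum_t\big(1-Z(o_{<t})\big)\le\mathbb E\sum_t\ln\frac1{Z(o_{<t})}=\mathbb E\ln\frac{\mu_n(o)}{\nu_n(o)}=\mathrm{KL}(\mu_n\,\|\,\nu_n).\qquad∎
$$

## 7 Complexity Findings

### 7.1 Longest Match Has No Polynomial-Time Checker

We use a known fact [12, 23]: given a pushdown automaton and a list of finite automata, deciding whether they accept a common word is EXPTIME-complete.

**Theorem 8 (Cost of unbounded lookahead).** *Under the longest-match rule, deciding $v\in\mathsf{mask}(w)$ is EXPTIME-complete when the vocabulary, lexer, and parser are part of the input. Hardness holds for $w=\epsilon$, single-character tokens, and a deterministic parser.*

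*Proof.* Membership follows from Theorem 1.

For hardness, first make the given machines deterministic by writing their choices into the word. The new word lists moves of the pushdown automaton, with each reading move followed by one transition of each finite automaton. A deterministic pushdown automaton $P'$ checks the format and that the moves form an accepting run. A deterministic finite automaton $D_i$ checks that the transitions of the $i$th automaton form an accepting run on the same letters. All have polynomial size. Let $\Delta$ be their alphabet and $k\ge1$ the number of finite automata.

Add new characters $a_1,\dots,a_k,\#$. Make every character a token, and also a lexeme with its own terminal. Add one more terminal, $\mathsf{bad}$, with lexemes
$$
a_ia_{i+1}\cdots a_k\,y\,\#\qquad(1\le i\le k,\ \ y\in\Delta^*\setminus L(D_i)).
$$
The first character determines $i$, so the lexer has a deterministic automaton of polynomial size. The parser accepts exactly the sequences of single-character terminals $a_1\cdots a_k\,y\,\#\,\mathsf{eos}$ with $y\in L(P')$, and is deterministic.

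Longest match splits $a_1\cdots a_k\,y\,\#$ into single characters exactly when no $\mathsf{bad}$ lexeme starts at any $a_i$. This means that $y\in L(D_i)$ for every $i$. Hence $a_1\in\mathsf{mask}(\epsilon)$ exactly when the machines accept a common word. ∎

Since $\mathrm P\ne\mathrm{EXPTIME}$, no checker achieves under longest match the polynomial bounds that Theorem 1 gives under one-lookahead.

### 7.2 Decoding Is as Hard as Recognition

**Proposition 9.** *Let $c\ge1$. Suppose every fixed instance has an exact decoder with expected time $O(n^c)$ on models with $\kappa\le2$. Then every context-free language has a bounded-error recognizer with expected time $O(n^c)$.*

*Proof.* Given $L\subseteq\Sigma^*$, use the language $La\cup\Sigma^*a'$ for new characters $a,a'$, with single-character tokens and lexemes. On input $x$, put $n=|x|+1$. Let the model give probability $1-n^{-2}$ to the $t$th symbol of $xa$ at position $t$, and spread the rest evenly.

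With probability at least $1-1/n$, every ranking along $xa$ starts with the intended symbol. All prefixes of $x$ are viable, so in this event $K\le1$, and the output is $xa$ exactly when $x\in L$. Outside this event $K\le n$. Thus $\kappa\le2$, and comparing the output with $xa$ decides membership with error at most $1/n$. ∎

## 8 Related Work

### 8.1 Constrained Decoding for Language Models

The mask specification and the one-lookahead lexer are those of Bhat et al. [3] and Park et al. [20]. PSC [16] handles deterministic parsers with one pass over the stack per step, assuming that whatever the parser reads can be completed. GRID [2] has amortized constant cost for LALR(1) parsers, with preconditions that include a separator and a byte-complete vocabulary.

Melcer et al. [17] and Bouayad [4] follow several lexing hypotheses at once. Collura et al. [6] use bounded pushdown summaries to guarantee valid outputs, and Alpay and Senturk [1] treat masking as pushdown reachability. DOMINO [26] combines constrained decoding with speculation to reduce its practical overhead.

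### 8.2 Pushdown Summaries and Lexing

That some exact checker exists follows from the closure properties of context-free languages [13]. The content of Theorem 1 lies in its time bounds for arbitrary instances.

The $\mathsf{Live}$ annotation is a predicting machine in the sense of Hopcroft and Ullman [13], computed from reachability summaries as in Bouajjani, Esparza, and Maler [5]. The $\mathsf{Ret}$ table follows Cook's simulation of pushdown automata [7]. Guessing lexeme ends and tracking obligations appears in Nidhögg's work on parallel lexing [18].

### 8.3 Fast Parsing and Speculation

Lemma 6 builds on Valiant's closure [24], and Lemma 5 is an outside recurrence related to Earley's prediction step [10]. Pasti et al. [21] reduce prefix parsing to ordinary parsing. Dudek and Gawrychowski [9] reduce online recognition to online matrix–vector multiplication. Their bound holds for every input and saves a subpolynomial factor. Ours saves a polynomial factor when $\kappa\le n^{1-\Omega(1)}$.

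Drafting and then verifying is the idea of speculative decoding [15], and using shared randomness to fix the output appears in [8]. Predictions have been used to apply offline matrix multiplication to dynamic problems [27]. Detecting errors from a substring goes back to Richter [22]. We know of no earlier audit schedule across window lengths, or of a decoding bound in terms of the spans of mistakes.

## 9 Discussion

### 9.1 Design Lessons

The separator in [3] lets the lexer's future be analyzed apart from the parser's. Theorem 1 shows that, under one-lookahead lexing, the two can be analyzed together at polynomial cost. Theorem 8 shows that this fails once the lookahead is unbounded.

### 9.2 Scope and Limitations

Unlike those of [3], our proofs are not machine-checked, and we report no experiments. Whitespace may be significant in any way that a finite-state lexer and a pushdown parser can express. Unbounded indentation in the style of Python lies outside this model, as it lies outside that of [3].

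Theorem 2 needs the ability to call the model on prefixes that are later discarded. It bounds total time rather than the delay before a token is final, and it does not improve on cubic time when $\kappa=\Theta(n)$. The law $\mu_n$ is that of ordinary GCD [11], which generally differs from the model conditioned on producing a valid output [14].

## 10 Conclusion

Exact masking needs none of the five assumptions of the GreatGramma theorem. Under one-lookahead lexing it needs only polynomial preprocessing, and deterministic parsers then take constant time per token. For every fixed context-free grammar, exact decoding runs in nearly matrix multiplication time when $\kappa$ is bounded, and in truly subcubic time when $\kappa\le n^{1-\Omega(1)}$.
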